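# A Sharp Convexity Threshold for Dual-Phase Power Allocation in Multicarrier Relay Systems With Direct Link

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study joint source and relay power allocation in a single-antenna multicarrier amplify-and-forward system with a direct link, a fixed subcarrier pairing and separate power budgets, where the source may transmit in both phases. Ma, Liu and Hua treated this non-convex problem by alternating optimization, with global guarantees only for large relay power or large source-relay gain. We show that it has an exact convex reformulation for the max-min SNR cost, and for every sum of decreasing functions of the SNRs that satisfy $f''(s)\ge |f'(s)|(\sqrt{1+s}-\sqrt s)^2/(2s)$. For these costs, a bisection algorithm converges to the global optimum for all nonzero channel gains and all positive budgets. The threshold is exact: if an analytic cost with mild growth and computability properties violates it at one point, then its weighted version is NP-hard to optimize to high accuracy. The capacity cost violates the threshold and is NP-hard even without weights. For that cost we give an approximation scheme and show that the duality gap on $N$ subcarriers is below $0.06/N$ bits/s/Hz.

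**Index Terms**—Computational complexity, global optimization, hidden convexity, multicarrier relay system, power allocation.

## I. INTRODUCTION

In a half-duplex three-node relay system, the source first transmits to the relay and the destination, and the relay then forwards an amplified copy of what it heard. Ma, Liu and Hua [1] showed that it pays to let the source repeat its symbol in the second phase, and they proposed an alternating optimization (AO) algorithm for the resulting multicarrier power allocation. Their main results state that AO reaches a stationary point and that, from suitable initial points, its error is $O(1/P_r)$ for large relay power $P_r$ and $O(1/h_2)$ for large source-relay gain $h_2$. They leave the global optimum at finite parameter values open.

Several neighboring models have been studied. The multicarrier problem without a direct link is treated in [2]. Jing and Jafarkhani [3] allow the source to transmit in both phases on one carrier, and they handle that case by a recursive numerical method. Without a direct link, the high-SNR approximation of the SNR is concave in the powers [4], and the minimum power for a given mean square error (MSE) has been analyzed in [5]. Thakur and Kramer [6] prove quasi-concavity of a related SNR expression when the direct-link SNR is held fixed. For interference channels, the utilities that give convex problems are characterized in [7], and NP-hardness and vanishing duality gaps are established in [8]. To our knowledge, no earlier work solves the problem of [1] globally.

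In this paper we determine which costs make that problem convex in the per-subcarrier source and relay powers. The results hold for nonzero channel gains and a given subcarrier pairing.

- **Global optimality at all parameter values:** The problem has a convex reformulation for the max-min cost and for all sum costs above an explicit curvature threshold. These include the bit error rate and the $\alpha$-fair utilities of the SNR with $\alpha\ge1/2$. For such costs, the asymptotic error terms of [1] are replaced by zero (Theorems 1 and 2).
- **Hardness beyond the threshold:** Every other cost that is analytic and meets mild growth and computability conditions is NP-hard to optimize to high accuracy once weights are allowed. For capacity, no weights are needed (Theorem 3).
- **Guarantees for the remaining costs:** Every sum cost considered in [1] admits an approximation scheme and an explicit bound on the duality gap (Theorem 4).

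We compare curvatures through the risk aversion coefficient of Pratt [9], and our function $\Phi$ below is in the spirit of Debreu's least concave utility [10]. Theorem 4 combines our concavity result with the standard arguments of [11]–[13].

Section II formulates the problem. Section III solves a single-subcarrier problem in closed form, and Section IV derives the concavity theorem from it. Section V gives the algorithm and the optimality analysis. Section VI discusses implementation and shows that AO can stop at a non-stationary point.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [1], with unit noise variances. Symbol $k\in\{0,\dots,N-1\}$ occupies subcarrier $k$ in the first phase and subcarrier $\bar k$ in the second, where $k\mapsto\bar k$ is a given permutation. Let $h_{1,k}$, $h_{2,k}$ and $h_{3,k}$ be the positive source-destination, source-relay and relay-destination amplitudes, and put
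$$a_k=h_{1,k}^2,\quad b_k=h_{2,k}^2,\quad c_k=h_{3,\bar k}^2,\quad d_k=h_{1,\bar k}^2 .$$
We call $(a_k,b_k,c_k,d_k)$ the channel of subcarrier $k$, and we drop $k$ when discussing one subcarrier.

Let $x$ and $y$ be the source powers in the two phases, and let $G$ be the squared relay gain. With the relay phase aligned, the SNR is [1, Eq. (9)]
$$S(x,y,G)=ax+\frac{(\sqrt{bcGx}+\sqrt{dy})^2}{1+cG}.\tag{1}$$
The two types of cost are
$$J_1=-\min_k \mathrm{SNR}_k,\qquad J_2=\sum_k f_k(\mathrm{SNR}_k).\tag{2}$$
Unless stated otherwise, each $f_k$ is $C^2$ on $(0,\infty)$ with $f_k'<0<f_k''$. We set $f_k(0)=f_k(0+)$, which may be $+\infty$. The capacity cost is
$$J_2=-\frac1{2N}\sum_k\log_2(1+\mathrm{SNR}_k).\tag{3}$$
For budgets $P_s,P_r>0$, the problem is
$$\min_{x_k,y_k,G_k\ge0}J\quad\text{s.t.}\quad\sum_k(x_k+y_k)\le P_s,\quad\sum_kG_k(1+b_kx_k)\le P_r.\tag{4}$$
Its optimal value is $J^*$. A feasible allocation with $J\le J^*+\epsilon$ is called *$\epsilon$-optimal*.

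Define the best SNR available with source power $p$ and relay power $q$ by
$$\sigma(p,q)=\max\{S(x,y,G):\ x+y\le p,\ G(1+bx)\le q\}.\tag{5}$$
This function is continuous and nondecreasing. It is strictly increasing in $p$, because extra power can be added to $y$. Problem (4) is equivalent to
$$\min_{p_k,q_k\ge0}J\ \text{ with }\mathrm{SNR}_k=\sigma_k(p_k,q_k)\quad\text{s.t.}\quad\sum_kp_k\le P_s,\quad\sum_kq_k\le P_r.\tag{6}$$

We will use two elementary bounds:
$$S\le(a+b)x+dy,\qquad S(\tau x,\tau y,\tau G)\ge\tau^2S(x,y,G)\quad(0\le\tau\le1).\tag{7}$$
The first is the Cauchy–Schwarz inequality, and the second is immediate from (1). Scaling $(x,y,G)$ by $\tau$ multiplies both powers by at most $\tau$, so $\sigma(\tau p,\tau q)\ge\tau^2\sigma(p,q)$.

In complexity statements, the squared gains, the budgets and $\epsilon$ are rational. A cost is *efficiently evaluable* if its value at a rational $s>0$ can be computed to $n$ binary places in time polynomial in $n$ and the input length.

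## III. MINIMUM-POWER ALLOCATION GIVEN AN SNR TARGET

Give relay power a price $\mu>0$ relative to source power. The least cost of reaching SNR $s$ on one subcarrier is
$$C(s,\mu)=\min\{p+\mu q:\ \sigma(p,q)\ge s\}.\tag{8}$$
Primes on $C$ denote derivatives in $s$.

### A. Closed-Form Solution

Put $\kappa=c/\mu$ and
$$\begin{aligned}
T&=a\kappa+bd+b\kappa, & E&=T^2-4abd\kappa>0,\\
B&=(a+d)T-2ad(b+\kappa), & K&=b\kappa+(a-d)(\kappa-b),\\
R(s)&=b\kappa s^2+Ts+ad, & \Delta(H)&=EH^2+2BH+(a-d)^2.
\end{aligned}\tag{9}$$
Define $H(s)=0$ if $K\le0$. Otherwise define $H(s)$ by the first formula below, where $[\cdot]^+$ is the positive part:
$$H(s)=\frac1E\left[(Ts+2ad)\sqrt{\frac{b\kappa K}{R(s)}}-B\right]^+,\qquad
\nu(H)=\frac{a+d+TH-\sqrt{\Delta(H)}}{2ad}.\tag{10}$$

**Proposition 1:** Let $s>0$, $H=H(s)$ and $\nu=\nu(H)$.

1) $C(s,\mu)=s\nu+H$, and $C$ is continuously differentiable in $s$ with $C'=\nu\in[1/(a+b+d),\,1/\max(a,d)]$.

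2) The minimizing pair $(p,q)$ in (8) is unique and continuous in $(s,\mu)$. If $H=0$, it is $(s/\max(a,d),0)$, and the source uses the phase with the stronger direct link. If $H>0$, it is realized by
$$G=\frac H\mu,\quad x=\frac{s\nu}{1+bH+r},\quad y=rx,\quad r=d\nu\,\frac{1+bH-a\nu}{1+\kappa H-d\nu}.\tag{11}$$

3) The set $\{s>0:H(s)>0\}$ is empty or an interval $(s_a,\infty)$. In the latter case, $s_a>0$ if $a\ne d$.

The proof is in Appendix A.

### B. Curvature of the Minimum Power

The function $C$ is concave in $s$, which is the obstacle to convexity. The next result gives its worst curvature over all channels. Let
$$t(s)=(\sqrt{1+s}-\sqrt s)^2,\qquad\rho(s)=\frac{t(s)}{2s}.\tag{12}$$

**Proposition 2:** Fix $s,\mu>0$. If $H(s)>0$, then $0<-C''/C'<\rho(s)$. The supremum of $-C''/C'$ over all channels with $H(s)>0$ equals $\rho(s)$.

The proof is in Appendix B.

## IV. CONCAVITY OF THE OPTIMIZED SNR

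We first show that $C$ determines $\sigma$.

**Lemma 1:** $\sigma(p,q)\ge s$ if and only if $p+\mu q\ge C(s,\mu)$ for all $\mu>0$.

Next define
$$\Phi(s)=\frac14\int_{t(s)}^1e^{-v/2}\,\frac{1+v}{v^2}\,dv.\tag{13}$$
Using $s=(1-t)^2/(4t)$, one finds $\Phi'=e^{-t/2}/(1-t)$ and $-\Phi''/\Phi'=\rho$. Thus $\Phi$ is an increasing bijection of $[0,\infty)$, and $\Phi'$ decreases from $\infty$ to $1$.

Call a $C^1$ function $f$ with $f'<0$ *admissible* if $f\circ\Phi^{-1}$ is convex, that is, if $|f'|/\Phi'$ is nonincreasing. For $C^2$ functions this means
$$f''(s)\ \ge\ \frac{(\sqrt{1+s}-\sqrt s)^2}{2s}\,|f'(s)|\qquad\text{for all }s>0.\tag{14}$$

**Theorem 1 (Sharp Concavity):** For every channel, $\Phi(\sigma(p,q))$ is jointly concave in $(p,q)$. If $f$ is $C^2$ with $f'<0$, then $f\circ\sigma$ is convex for every channel if and only if (14) holds.

Lemma 1 and Theorem 1 are proved in Appendix C. Since $\rho(s)<1/(2s)$ and $2s\rho(s)\to1$ as $s\to0$, we obtain the following special cases.

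- **Powers of the SNR:** $\sqrt\sigma$ is always concave, and no exponent larger than $1/2$ works for all channels. The $\alpha$-fair cost, defined by $f'=-s^{-\alpha}$, is admissible exactly when $\alpha\ge1/2$. This covers $-\log s$ and $1/s$.
- **Bit error rate:** For $f=Q(\sqrt{\beta s})$, with $Q$ the Gaussian tail function, $f''/|f'|=1/(2s)+\beta/2$. Hence $f$ is admissible.
- **Capacity and MSE:** The costs $-\ln(1+s)$ and $1/(1+s)$ violate (14) near $s=0$. For capacity, the inequality reads $t(1+t)^2\le2(1-t)^2$, which holds for all $s\ge1/4$. So capacity maximization is convex under the added constraints $\mathrm{SNR}_k\ge1/4$.

## V. OVERALL ALGORITHM AND OPTIMALITY ANALYSIS

### A. Global Optimum for $J_1$ and Admissible $J_2$

Merging the two budgets at price $\mu$ gives the following relaxation of (4):
$$\min_{s_k\ge0}J(s_0,\dots,s_{N-1})\quad\text{s.t.}\quad\sum_kC_k(s_k,\mu)\le P_s+\mu P_r.\tag{15}$$
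Appendix D shows that its solution is unique and meets the constraint with equality. For $J_1$, all $s_k$ are equal. For admissible $J_2$, they satisfy
$$|f_k'(s_k)|/C_k'(s_k,\mu)=\lambda\tag{16}$$
for a common $\lambda>0$, and the left side is strictly decreasing in $s_k$.

---
**Algorithm GO** (start with $\mu=1$)

1) Solve (15). For $J_1$, bisect on the common SNR. For $J_2$, bisect on $\lambda$ and obtain each $s_k$ from (16), taking $s_k=\infty$ if there is no root.

2) Compute $(x_k,y_k,G_k)$ from Proposition 1. Let $p(\mu)$ and $q(\mu)$ be the total source and relay powers.

3) Multiply all variables by $\tau=\min\{1,P_s/p(\mu),P_r/q(\mu)\}$ and report this feasible allocation.

4) Stop if $q(\mu)=P_r$. Otherwise raise $\mu$ if $q(\mu)>P_r$ and lower it if $q(\mu)<P_r$, by doubling or halving until a bracket is found and by bisection afterwards. Return to step 1).

---

**Theorem 2 (Global Optimality):** Let $J=J_1$, or let $J=J_2$ with every $f_k$ admissible. The following hold for all positive gains and budgets and every permutation.

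1) Problem (6) is convex, where $J_1$ is replaced by the equivalent cost $-\min_k\sqrt{\mathrm{SNR}_k}$.

2) With the scalar equations of step 1) solved exactly, the powers $(p_k,q_k)$ reported by Algorithm GO converge to the unique optimum of (6), and the cost converges to $J^*$.

3) An $\epsilon$-optimal allocation can be computed in time polynomial in the input length and $\log(1/\epsilon)$, provided that, in the case of $J_2$, the $f_k$ are efficiently evaluable.

The proof is in Appendix D.

### B. Hardness Beyond the Threshold

Call $f$ *regular* if it is efficiently evaluable and real-analytic on $(0,\infty)$, with
$$f'<0<f'',\qquad \lim_{s\to\infty}f'(s)=0,\qquad \liminf_{s\to0}f''(s)>0.$$
The capacity, the MSE and the $\alpha$-fair costs with rational $\alpha>0$ are regular.

**Theorem 3 (Hardness):** Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\epsilon$-optimal allocations for (4) in time polynomial in the input length and $\log(1/\epsilon)$ in either of the following cases.

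1) $f_k=w_kf$, where $f$ is any fixed regular function that violates (14) at some point. The positive integer weights $w_k$ and the permutation are part of the input.

2) $J$ is the unweighted capacity cost (3), and $\bar k=k$.

The proofs are in Appendices E and F. If $\mathrm P\ne\mathrm{NP}$, Theorems 2 and 3 give a dichotomy: for regular $f$, the weighted problem is polynomial-time solvable in this sense if and only if (14) holds. We prove hardness without weights only for capacity.

### C. Guarantees for an Arbitrary $J_2$

Let $\hat f$ be the largest function below $f$ for which $\hat f\circ\Phi^{-1}$ is convex, and put $\gamma(f)=\sup_{s>0}(f-\hat f)\in[0,\infty]$. The Lagrange dual value of (4) is
$$D^*=\sup_{\lambda,\mu>0}\Big\{\sum_k\inf_{s\ge0}\big[f_k(s)+\lambda C_k(s,\mu)\big]-\lambda(P_s+\mu P_r)\Big\}.\tag{17}$$

**Theorem 4 (Arbitrary Sum Costs):** Let $J=J_2$, and let $s_k^*$ be the SNRs of an optimal allocation.

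1) For $0<\epsilon<1$, a feasible allocation with $J\le\sum_kf_k((1-\epsilon)s_k^*)$ can be found with $O(N^3/\epsilon^2)$ evaluations of $f_k\circ\sigma_k$ and $O(N^5/\epsilon^4)$ further operations. For (3), it attains at least $1-\epsilon$ times the optimal rate.

2) $0\le J^*-D^*\le2\max_k\gamma(f_k)$. For (3), this is less than $0.06/N$.

3) For (3), Algorithm GO can be run with $\hat f_k$ in place of $f_k$. If all SNRs in its limit are at least $0.7$, that limit is globally optimal for (3).

The proof is in Appendix G.

## VI. IMPLEMENTATION ISSUES AND AN EXAMPLE

### A. Cost and Stopping Rule

Formulas (9)–(11) take $O(1)$ operations per subcarrier. With $n$ steps in each search, Algorithm GO uses $O(Nn^2)$ operations for $J_1$ and $O(Nn^3)$ for $J_2$.

Each iteration also certifies its own accuracy. The value of (15) is a lower bound on $J^*$, and by (7) the reported SNRs are at least $\tau^2$ times those of (15).

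### B. Comparison With Alternating Optimization

Take $N=1$, $a=b=c=d=1$ and $P_s=P_r=2$, and start AO from the uniform split $x=y=1$.

By (7), $S\le2x+y$. The relay step has the unique solution $G=1$, which attains $S=3$. The source step then has the constraints $x\le1$ and $x+y\le2$, so its unique solution is $x=y=1$. Hence AO never leaves this point.

Along the feasible curve $(x,y,G)=(1+\theta,\,1-\theta,\,2/(2+\theta))$, however, $dS/d\theta=1$ at $\theta=0$. At $\theta=3/5$ we have $S>3.31$. The limit of AO is therefore not stationary, so [1, Theorem 1] does not hold as stated. The convergence result invoked there [14] requires a product feasible set, whereas the relay constraint couples the two blocks. None of our proofs uses that theorem.

## VII. CONCLUSION

The dual-phase power allocation problem has a convex reformulation for the max-min cost and for sum costs satisfying (14), and Algorithm GO finds its global optimum. For regular weighted costs, the same inequality separates polynomial-time solvability from NP-hardness. Capacity lies on the hard side, but it can be approximated arbitrarily well and has a small duality gap. Joint optimization of the subcarrier pairing is not addressed here.

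## APPENDIX

### A. Proof of Proposition 1

*Reduction to one variable.* Put $H=\mu G$ and $\mathbf z=(\sqrt{(1+bH)x},\sqrt y)^T$. The priced power is $\|\mathbf z\|^2+H$, and $S=\mathbf z^T\mathbf M\mathbf z$, where
$$\mathbf M=\operatorname{diag}\Big(\frac a{1+bH},0\Big)+\frac{\mathbf v\mathbf v^T}{1+\kappa H},\qquad\mathbf v=\Big(\sqrt{\frac{b\kappa H}{1+bH}},\sqrt d\Big)^T.$$
The matrix $\mathbf M$ has nonnegative entries, so it has a nonnegative leading eigenvector. For fixed $H$, the least priced power is therefore $s\nu+H$, where $1/\nu$ is the largest eigenvalue of $\mathbf M$.

Write $A_1=1+bH-a\nu$ and $A_2=1+\kappa H-d\nu$. The characteristic equation shows that $\nu$ is the smaller root of
$$F(\nu,H)=A_1A_2-b\kappa H\nu=ad\nu^2-(a+d+TH)\nu+(1+bH)(1+\kappa H).\tag{18}$$
The discriminant is $\Delta(H)$, which gives $\nu(H)$ in (10).

For $H>0$, all entries of $\mathbf M$ are positive. Its largest eigenvalue is then simple and exceeds both diagonal entries. Hence $A_1,A_2>0$ and
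$$W:=-F_\nu=\sqrt\Delta=dA_1+aA_2+b\kappa H>0.$$

*Uniqueness.* Differentiating $F(\nu(H),H)=0$ twice gives $W\nu''=2ad\,\nu'^2-2T\nu'+2b\kappa$. At a critical point $H>0$ of $s\nu(H)+H$ we have $\nu'=-1/s$, and so
$$\nu''=\frac{2R(s)}{s^2W}>0.\tag{19}$$
Every critical point is thus a strict local minimum, so there is at most one. If it exists, it is the unique global minimizer. Otherwise the function, which tends to infinity, is increasing, and $H=0$ is the unique minimizer.

*The formula for $H(s)$.* By the expression for $\nu(H)$, the equation $\nu'=-1/s$ reads $s(EH+B)=(Ts+2ad)\sqrt\Delta$. Direct expansion gives
$$E\Delta=(EH+B)^2-4abd\kappa K,\qquad(Ts+2ad)^2=Es^2+4adR(s).\tag{20}$$
Hence, for $H>0$, the equation holds exactly when $K>0$ and $EH+B=(Ts+2ad)\sqrt{b\kappa K/R(s)}$. This proves (10).

*The remaining claims.* For $H>0$, the second row of $\nu\mathbf M\mathbf z=\mathbf z$ is $A_2\sqrt y=\nu\sqrt{db\kappa Hx}$. With (18), this gives $y/x=d\nu A_1/A_2$. Together with $\|\mathbf z\|^2=s\nu$, it yields (11). For $H=0$ we have $\nu=1/\max(a,d)$.

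Comparison with $H=0$ shows that $C\le s/\max(a,d)$. So the minimizers are locally bounded, and uniqueness implies their continuity. The envelope theorem gives $C'=\nu$, and the bounds on $\nu$ follow from this comparison and (7).

By (20), $(Ts+2ad)^2/R(s)$ increases with $s$, so $\{s:H(s)>0\}$ has the stated form. If $a\ne d$, then $\nu'$ is bounded near $H=0$. Since $H(s)\le s/\max(a,d)$, the equation $\nu'(H(s))=-1/s$ fails for small $s$, and so $s_a>0$. ∎

### B. Proof of Proposition 2

Differentiating $s\nu'(H(s))=-1$ and $C'=\nu(H(s))$ gives $C''=-1/(s^3\nu'')$. By (19),
$$-C''/C'=W/(2s\nu R)>0.$$
Introduce the positive numbers
$$\alpha=\frac{a\nu}{A_1},\quad\delta=\frac{d\nu}{A_2},\quad\xi=\frac{\kappa\nu s}{A_2},\quad\eta=\frac{b\nu s}{A_1},\quad m=1+\alpha+\delta.$$
Since $A_1A_2=b\kappa H\nu$, we have $\nu W/(A_1A_2)=m$.

The condition $\nu'=-1/s$ is $-sF_H=W$, that is, $s(b\kappa\nu-\kappa A_1-bA_2)=W$. Multiplying by $\nu/(A_1A_2)$ gives $\xi\eta/s=m+\xi+\eta$. Therefore
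$$\xi>s,\qquad\eta>s,\qquad(\xi-s)(\eta-s)=s(s+m).\tag{21}$$
The same relation gives
$$\frac{\nu^2R}{A_1A_2}=\alpha\delta+\alpha\xi+\delta\eta+\xi\eta+\frac{\xi\eta}s=(1+\delta+\xi)(1+\alpha+\eta).$$
Consequently,
$$-\frac{C''}{C'}=\frac m{2s(1+\delta+\xi)(1+\alpha+\eta)}.\tag{22}$$

Write $1+\delta+\xi=(1+s+\delta)+(\xi-s)$, and split the other factor in the same way. The Cauchy–Schwarz inequality and (21) give
$$\begin{aligned}(1+\delta+\xi)(1+\alpha+\eta)&\ge\Big(\sqrt{(1+s+\delta)(1+s+\alpha)}+\sqrt{s(s+m)}\Big)^2\\&\ge(s+m)\big(\sqrt{1+s}+\sqrt s\big)^2.\end{aligned}\tag{23}$$
The second step uses $(1+s+\delta)(1+s+\alpha)=(1+s)(s+m)+\alpha\delta$. Hence $-C''/C'\le\rho(s)\,m/(m+s)<\rho(s)$.

For sharpness, take any $\alpha,\delta>0$. Choose $\xi,\eta$ satisfying (21) and
$$\frac{\xi-s}{\eta-s}=\frac{1+s+\delta}{1+s+\alpha},$$
so that the first step of (23) is an equality. Define
$$A_1=\frac1{1+\alpha-s/\xi},\qquad A_2=\frac1{1+\delta-s/\eta},\qquad H=\frac{s^2}{\xi\eta},$$
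and take the channel $a=\alpha A_1$, $b=\eta A_1/s$, $\kappa=\xi A_2/s$, $d=\delta A_2$.

Then $A_1=1+bH-a$ and $A_2=1+\kappa H-d$, with $F(1,H)=0$ and $F_\nu(1,H)<0$. Thus $\nu(H)=1$. By (21), $H$ is a critical point, so $H=H(s)$ and (22) applies. Letting $\delta\to0$ and then $\alpha\to\infty$ makes (22) tend to $\rho(s)$. ∎

### C. Proofs of Lemma 1 and Theorem 1

*Lemma 1.* Necessity follows from (8). Conversely, assume the inequalities and let $s>0$. The minimizer $(p_\mu,q_\mu)$ of (8) is continuous in $\mu$. Also $q_\mu\to0$ as $\mu\to\infty$, because $\mu q_\mu\le s/\max(a,d)$. One of three cases therefore occurs.

- If $q_\mu=q$ for some $\mu$, then $p\ge p_\mu$, so $\sigma(p,q)\ge s$.
- If $q_\mu<q$ for all $\mu$, then $p+\mu q\ge p_\mu$, so $\sigma(p+\mu q,q)\ge s$. Let $\mu\to0$.
- If $q_\mu>q$ for all $\mu$, then $q=0$ and $p\ge p_\mu$, so $\sigma(p,q_\mu)\ge s$. Let $\mu\to\infty$. ∎

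*Theorem 1.* The ratio $C'/\Phi'$ is continuous in $s$. Except possibly at $s_a$, its logarithmic derivative is $\rho+C''/C'$. This is positive by Proposition 2 where $H(s)>0$, and it equals $\rho$ where $C$ is linear. So $C'/\Phi'$ is strictly increasing, and $z\mapsto C(\Phi^{-1}(z),\mu)$ is convex.

By Lemma 1, the set of $(p,q,z)\ge0$ with $z\le\Phi(\sigma(p,q))$ is
$$\bigcap_{\mu>0}\big\{(p,q,z)\ge0:\ C(\Phi^{-1}(z),\mu)\le p+\mu q\big\}.$$
This set is convex, so $\Phi\circ\sigma$ is concave. If $f$ is admissible, then $f\circ\sigma$ is a decreasing convex function of $\Phi\circ\sigma$ and hence is convex.

Conversely, suppose that $f\circ\sigma$ is convex. Then
$$v\mapsto\min\{p+\mu q:f(\sigma(p,q))\le v\}=C(f^{-1}(v),\mu)$$
is convex. Therefore $C'/|f'|$ is nondecreasing in $s$, which gives $f''/|f'|\ge-C''/C'$. Taking the supremum over channels and using Proposition 2 yields (14). ∎

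### D. Proof of Theorem 2

Part 1) follows from Theorem 1. An optimum exists by compactness.

*The relaxation.* For $J_1$, the solution of (15) is unique and has equal SNRs, because each $C_k$ is strictly increasing.

For admissible $f_k$, the ratio $|f_k'|/C_k'=(|f_k'|/\Phi')(\Phi'/C_k')$ is strictly decreasing. It tends to infinity at zero, since admissibility forces $f_k'(0+)=-\infty$. In the variables $C_k(s_k,\mu)$, problem (15) thus minimizes a strictly convex decreasing function over a simplex. Its solution is unique and positive, exhausts the budget and satisfies (16).

In both cases, uniqueness and compactness of the simplex of budget shares make the solution continuous in $\mu$.

*Both budgets have positive prices.* Let $V(P_s,P_r)$ be the value of the convex problem in part 1). It is convex, and it is strictly decreasing in $P_s$. We show that it is strictly decreasing in $P_r$ too.

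All optimal SNRs are positive. This is clear for $J_1$ and when $f_k(0)=\infty$. Otherwise, suppose that subcarrier $k$ has zero SNR, and move source power $\theta$ to it by scaling down the others. By (7) their costs rise by $O(\theta)$, while its own cost falls by more than any fixed multiple of $\theta$ as $\theta\to0$. This contradicts optimality.

The $d_k$ are a permutation of the $a_k$, so some $j$ has $a_j\ge d_j$. For $p>0$, (1) and (7) show that $\sigma_j(p,q)$ tends to $(a_j+b_j)p$ as $q\to\infty$ and never attains this value. A nondecreasing concave function that never attains its supremum is strictly increasing. So Theorem 1 implies that $\sigma_j(p,\cdot)$ is strictly increasing.

Extra relay power on subcarrier $j$ therefore lowers $J_2$. It also lowers $J_1$, after a little source power is moved from $j$ to the other subcarriers.

It follows that $V$ has a subgradient $(-\lambda_s,-\lambda_r)$ at $(P_s,P_r)$ with $\lambda_s,\lambda_r>0$. Put $\mu^*=\lambda_r/\lambda_s$.

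*Convergence.* Consider any allocation whose total powers satisfy
$$p+\mu^*q\le P_s+\mu^*P_r.\tag{24}$$
The subgradient inequality gives $J\ge J^*$, so (15) has value $J^*$ at $\mu^*$. If this allocation has $J=J^*$, its SNRs form the unique solution of (15). Then
$$P_s+\mu^*P_r\ge\sum_k(p_k+\mu^*q_k)\ge\sum_kC_k(s_k,\mu^*)=P_s+\mu^*P_r,$$
so every subcarrier uses the unique pair of Proposition 1.

Applying this to an optimum of (6) shows that the optimum is unique, that it is the allocation computed at $\mu^*$, and that it exhausts both budgets.

The allocation computed in step 2) at any $\mu$ has $J\le J^*$ and $p(\mu)-P_s=-\mu(q(\mu)-P_r)$. If $q(\mu)=P_r$, it is feasible and hence optimal. Otherwise it differs from the optimum, so it must violate (24). This means that
$$(\mu^*-\mu)(q(\mu)-P_r)>0.$$
Step 4) therefore always moves toward $\mu^*$. Unless the algorithm stops at the optimum, $\mu\to\mu^*$. Continuity then gives $\tau\to1$ and proves part 2).

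*Polynomial time.* We use two standard results.

- A semialgebraic maximization over a compact set, with a fixed number of variables and constraints of fixed degree, can be solved to $n$ bits in time polynomial in $n$ and the coefficient length [15, Ch. 14]. This covers (5) and the recovery of $(x,y,G)$.
- Let a convex function on a full-dimensional rational polytope be bounded in modulus by $\Lambda$ and computable to any accuracy in polynomial time. Then the ellipsoid method finds an $\epsilon$-minimizer in time polynomial in the input length, $\log\Lambda$ and $\log(1/\epsilon)$ [16, Sec. 4.3].

Add the constraints $p_k\ge\theta P_s/N$ to (6). Mixing the optimum with the uniform allocation shows that the value rises by at most $\theta$ times the cost difference between them. By (7) and efficient evaluability, that difference is at most exponential in a polynomial of the input length. So a $\theta$ of polynomial bit length makes the loss at most $\epsilon/2$.

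On the restricted polytope, $\sigma_k$ lies in $[a_k\theta P_s/N,\,(a_k+b_k+d_k)P_s]$. On a slightly larger interval, the convex function $f_k$ has values of polynomial bit length, so its slopes on the smaller one do too. The same holds for $-\sqrt s$. The two results now give part 3). ∎

### E. Proof of Theorem 3, Part 1

Constants in this proof depend only on $f$.

*Step 1: a channel with several best operating points.* Suppose that (14) fails at $s_0$, and take $\mu=1$. By Proposition 2 and continuity, some rational channel $(a,b,c,d)$ with $a\ne d$ has $H(s_0)>0$ and $-C''/C'>f''/|f'|$ at $s_0$. Put $\psi=f\circ C^{-1}$. Then $\psi''(z_0)<0$ at $z_0=C(s_0)$, and $\psi'(z)\to0$ as $z\to\infty$.

For every $\lambda>0$, the function $L(z)=\psi(z)+\lambda z$ tends to infinity and attains its minimum on $[0,\infty)$. Suppose the minimizer were unique for every $\lambda$. It would then be continuous in $\lambda$, tending to $\infty$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. It would equal $z_0$ for some $\lambda$, which contradicts $\psi''(z_0)<0$. Fix a $\lambda$ with at least two minimizers.

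Let $z_a=C(s_a)>0$. On $(0,z_a)$, $C^{-1}$ is linear, so $L''$ is bounded below by a positive constant. On $[z_a,\infty)$, $L$ is nonconstant and, by (10), is the restriction of an analytic function. The minimizers therefore form a finite set $Z=\{z_1<z_2<\cdots\}$ with $z_2>z_a$. For some $c_0>0$ and $\ell\ge2$,
$$L(z)-\min L\ge c_0\min\{1,\operatorname{dist}(z,Z)\}^\ell\qquad(z\ge0).\tag{25}$$

*Step 2: computing $z_1$ and $z_2$.* The same local description shows that $\psi$ is convex near each minimizer. Fix small disjoint rational intervals $I_1\ni z_1$ and $I_2\ni z_2$ on which $\psi$ is convex and Lipschitz and which contain no other minimizer.

The values $m_j(\lambda')=\min_{I_j}(\psi(z)+\lambda'z)$ can be computed to $n$ bits in polynomial time by one-dimensional convex minimization. The difference $m_2-m_1$ vanishes at $\lambda$ and increases with slope at least $\operatorname{dist}(I_1,I_2)$. Bisection therefore computes $\lambda$ to $n$ bits in polynomial time, and (25) then gives $z_1$ and $z_2$.

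*Step 3: the instance.* By the symmetry of (18), the mirror channel $(d,c,b,a)$ has the same function $C(\cdot,1)$. Let $(p_j,q_j)$ and $(p_j',q_j')$ be the powers of Proposition 1 at SNR $C^{-1}(z_j)$ for the channel and its mirror. They can be computed to $n$ bits in polynomial time, and $q_2>0$. By (1), dividing all four gains by $w$ multiplies the powers needed for each SNR by $w$.

We reduce from monotone one-in-three 3SAT, which is NP-complete [17, Problem LO4]. There are $m$ clauses, each with three distinct unnegated variables, and exactly one variable per clause must be true. Every variable may be assumed to occur in some clause. For an integer constant $\beta$ chosen below, put
$$w_i=\sum_{\text{clauses }j\ni i}\beta^j,\qquad\Omega=\sum_{j=1}^m\beta^j,$$
so that $\sum_iw_i=3\Omega$.

Give variable $i$ two subcarriers of weight $w_i$, with channels $(a,b,c,d)/w_i$ and $(d,c,b,a)/w_i$. The permutation swaps these two subcarriers, which agrees with their direct-link gains. Take the budgets
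$$P_s=\Omega(2p_1+3p_1'+p_2),\qquad P_r=\Omega(2q_1+3q_1'+q_2),$$
each rounded upward to a rational number by at most $\epsilon/2$. Before rounding, their sum is $\Omega(5z_1+z_2)$.

*Step 4: decoding.* Suppose a satisfying assignment exists. The weights of its true variables sum to $\Omega$. Operate the first subcarrier of each true variable at level $z_2$, and all others at level $z_1$. This is feasible and has cost $6\Omega\min L-\lambda\Omega(5z_1+z_2)$.

Now take any $\epsilon$-optimal allocation. Put $u_k=C(\mathrm{SNR}_k)$ and $D=\sum_kw_ku_k-\Omega(5z_1+z_2)$, where $k$ ranges over subcarriers. Feasibility and $\epsilon$-optimality give
$$D\le\epsilon,\qquad0\le\sum_kw_k\big(L(u_k)-\min L\big)\le\epsilon+\lambda D.$$
Thus $|D|=O(\epsilon)$. By (25), each $u_k$ lies within $O(\epsilon^{1/\ell})$ of some $\tilde u_k\in Z$.

Let $e_j$ be the sum of the six values $\tilde u_k$ belonging to clause $j$, minus $5z_1+z_2$. Then
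$$\Big|\sum_j\beta^je_j\Big|=O(\Omega\epsilon^{1/\ell}).$$
The $e_j$ lie in a fixed finite set. Let its nonzero elements have modulus in $[\delta_1,\delta_2]$, where $\delta_1>0$, and choose $\beta\ge1+2\delta_2/\delta_1$. If some $e_j$ is nonzero, the highest such term forces the left side to be at least $\delta_1/2$. A suitable $\epsilon$ with $\log(1/\epsilon)=O(m)$ therefore makes every $e_j$ zero.

Since $z_1$ and $z_2$ are the two smallest elements of $Z$, each clause then has five subcarriers at $z_1$ and one at $z_2$. Declare a variable true if one of its SNRs exceeds a fixed rational threshold strictly between $C^{-1}(z_1)$ and $C^{-1}(z_2)$. This gives a satisfying assignment whenever one exists. Checking the decoded assignment decides the instance. ∎

### F. Proof of Theorem 3, Part 2

We maximize the sum rate in nats and first set the direct gains to zero. With $X=bp$ and $Y=cq$, the rate of a subcarrier is
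$$U(X,Y)=\ln(1+X)+\ln(1+Y)-\ln(1+X+Y).$$

*A family of channels.* The function $u(X)=U(X,X)$ satisfies $u(0)=u'(0)=0$ and grows sublinearly. Its second derivative has the sign of $1-2X^2$. So $u(X)/(2X)$ has a unique maximizer $X_0>1/\sqrt2$, with value $r_0$ say.

Since $U(X,Y)\le u((X+Y)/2)$, with equality only for $X=Y$, the function $r_0(X+Y)-U$ is nonnegative and vanishes only at the origin and at $(X_0,X_0)$. It grows linearly at the origin. At $(X_0,X_0)$ its Hessian is positive definite, with second derivatives $-u''(X_0)$ along $(1,1)$ and $2/(1+X_0)^2$ along $(1,-1)$.

By the implicit function theorem, for small $\theta$ there is an analytic $r(\theta)$ with $r(0)=r_0$ such that
$$L_\theta=(r(\theta)+\theta)X+(r(\theta)-\theta)Y-U$$
is nonnegative and vanishes only at the origin and at one point near $(X_0,X_0)$. Uniformly in small $\theta$, $L_\theta$ is at least a constant times $\min\{1,\mathrm{dist}^2\}$, where dist is the distance to these zeros. The value $r(\theta)$ is computable to $n$ bits in polynomial time, by bisection and convex minimization on a fixed neighborhood of $(X_0,X_0)$.

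Take $1/b=r(\theta)+\theta$ and $1/c=r(\theta)-\theta$, so that $L_\theta=p+q-U$. At the second zero, with SNR $s$, stationarity gives $p=s/(1+X)$, $q=s/(1+Y)$ and $p-q=2\theta s$. By symmetry, $p+q$ is even in $\theta$. Hence, for positive constants $\bar p$ and $\bar s$ that are explicit in $X_0$,
$$p=\bar p+\bar s\theta+O(\theta^2),\qquad q=\bar p-\bar s\theta+O(\theta^2).\tag{26}$$

*The reduction.* Take a subset sum instance [17] with positive integers $w_0,\dots,w_{N-1}\le\bar w$ and target $\Omega\le N\bar w$. We try each subset size $n=1,\dots,N$. For a small constant $c_0$, put
$$\delta=\frac{c_0}{(N\bar w)^2},\qquad e=N\delta^2\bar w^2,\qquad\theta_k=\delta w_k,$$
$$P_s=n\bar p+\bar s\delta\Omega,\qquad P_r=n\bar p-\bar s\delta\Omega.$$
Every allocation has sum rate
$$P_s+P_r-(\text{unused power})-\sum_kL_{\theta_k},\tag{27}$$
where second-phase source power counts as unused.

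Suppose that a subset of size $n$ has sum $\Omega$. Put its subcarriers at their second zeros and switch off the rest. By (26), the budgets are missed by $O(e)$. Correcting this on one active subcarrier adds $O(e^2)$ to $\sum_kL_{\theta_k}$. So the optimal rate is at least $P_s+P_r-O(e^2)$.

By (27), any allocation within $O(e^2)$ of the optimum then leaves $O(e^2)$ power unused and has every subcarrier within $O(e)$ of a zero. Let $\mathcal A$ be the set of subcarriers near their second zeros. The source budget gives
$$(|\mathcal A|-n)\bar p+\bar s\delta\Big(\sum_{k\in\mathcal A}w_k-\Omega\Big)=O(Ne)=O(c_0\delta).$$
For small $c_0$, this forces first $|\mathcal A|=n$ and then $\sum_{k\in\mathcal A}w_k=\Omega$. The subset is thus recovered and can be checked.

Finally, approximate the gains by rationals, round the budgets upward by at most $e^2$, and give each subcarrier a tiny direct gain $a_k=d_k>0$. The powers are $O(N)$, and the SNR is Hölder continuous in the gains for fixed $(x,y,q)$. Polynomially many bits therefore keep the change in every sum rate below $e^2$, and the argument is unchanged. The required accuracy in (3) is $\epsilon=e^2/N$, which has polynomial bit length. ∎

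### G. Proof of Theorem 4

*Part 1).* This is the rounding and dynamic programming method of [13]. Let $n=\lceil2N/\epsilon\rceil$ and $\tau=1-N/n$. Multiply the optimal powers by $\tau$, and round them upward to multiples of $P_s/n$ and $P_r/n$. The result is feasible. By (7), its SNRs are at least $\tau^2s_k^*\ge(1-\epsilon)s_k^*$.

Dynamic programming over the subcarriers, with the two used budgets as the state, finds the best grid allocation. It needs $N(n+1)^2$ evaluations and $O(Nn^4)$ further operations. For (3), use $\ln(1+(1-\epsilon)s)\ge(1-\epsilon)\ln(1+s)$.

*Part 2).* We follow the Shapley–Folkman argument of [11], [12]. Weak duality gives $D^*\le J^*$.

Let each subcarrier randomize over finitely many power pairs, with the budgets imposed on average, and let $\bar V$ be the infimum of the expected cost. The dual function is finite at some positive pair of multipliers, because $f_k$ has an affine minorant and $C_k\ge s/(a_k+b_k+d_k)$. Hence $\bar V$ is a finite, convex, nonincreasing function of the positive budgets. A subgradient supplies nonnegative multipliers whose dual value is at least $\bar V$. By concavity of the dual function, positive multipliers approach this value. Therefore $\bar V\le D^*$.

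For any fixed finite set of pairs, the best probabilities solve a linear program with $N$ equalities and two budget constraints. A basic optimal solution has at most $N+2$ positive entries, so at most two subcarriers randomize. Give each of them its mean powers. This preserves feasibility.

The function $\hat f_k$ is nonincreasing, so $\hat f_k\circ\sigma_k$ is convex by Theorem 1. Since $\hat f_k\le f_k\le\hat f_k+\gamma(f_k)$, each replacement raises the cost by at most $\gamma(f_k)$. Thus $J^*\le\bar V+2\max_k\gamma(f_k)$, which proves the general bound.

For $f=-\ln(1+s)$, we have
$$\frac{d\ln(1+s)}{d\Phi(s)}=\frac{4t(1-t)e^{t/2}}{(1+t)^2}.$$
By the computation in Section IV, this slope first increases and then decreases with $s$, tending to zero at both ends. The least concave majorant of $\ln(1+s)$, as a function of $\Phi$, therefore follows the tangent from the origin and then the function itself.

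Numerical evaluation of (13) places the point of tangency at $s\approx0.674$, where $\Phi\approx0.994$ and the slope is approximately $0.5186$. The largest gap occurs at $s\approx0.074$, where $\Phi\approx0.2138$, and it is approximately $0.0394$. So $\gamma(f)<0.04$. After the normalization in (3), the duality gap is below $0.04/(N\ln2)<0.06/N$.

*Part 3).* The envelope just described is $C^1$ and admissible, and it coincides with $f$ for $s\ge0.7$. By Theorem 2, Algorithm GO converges to the minimizer of $\sum_k\hat f_k$, whose value is a lower bound on $J^*$. If all its SNRs are at least $0.7$, its true cost equals that lower bound. ∎

## REFERENCES

[1] Y. Ma, A. Liu, and Y. Hua, "A dual-phase power allocation scheme for multicarrier relay system with direct link," *IEEE Trans. Signal Process.*, vol. 62, no. 1, 2014.

[2] W. Zhang, U. Mitra, and M. Chiang, "Optimization of amplify-and-forward multicarrier two-hop transmission," *IEEE Trans. Commun.*, vol. 59, no. 5, 2011.

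[3] Y. Jing and H. Jafarkhani, "Network beamforming using relays with perfect channel information," arXiv:0804.1117.

[4] M. Hajiaghayi, M. Dong, and B. Liang, "Jointly optimal channel pairing and power allocation for multichannel multihop relaying," arXiv:1010.4920.

[5] L. Sanguinetti and A. A. D'Amico, "Power allocation in two-hop amplify-and-forward MIMO relay systems with QoS requirements," arXiv:1303.2820.

[6] M. Thakur and G. Kramer, "Quasi-concavity for Gaussian multicast relay channels," arXiv:1506.02703.

[7] H. Boche, S. Naik, and T. Alpcan, "Characterization of convex and concave resource allocation problems in interference coupled wireless systems," *IEEE Trans. Signal Process.*, vol. 59, no. 5, 2011.

[8] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[9] J. W. Pratt, "Risk aversion in the small and in the large," *Econometrica*, vol. 32, 1964.

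[10] G. Debreu, "Least concave utility functions," *J. Math. Econ.*, vol. 3, 1976.

[11] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, no. 3, 1976.

[12] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," arXiv:1410.4158.

[13] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, no. 4, 1975.

[14] L. Grippo and M. Sciandrone, "On the convergence of the block nonlinear Gauss–Seidel method under convex constraints," *Oper. Res. Lett.*, vol. 26, no. 3, 2000.

[15] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
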